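\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,epigraph}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\allowdisplaybreaks[4]

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\ZZ}{\mathbf{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Testing exchangeability without forgetting:\\ hidden Markov alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\epigraph{It's a poor sort of memory that only works backwards.}
{Lewis Carroll, ``Through the Looking-Glass'', 1871}

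\begin{abstract}
  Conformal martingales can test exchangeability on general observation spaces,
  but they have to forget part of the data.
  This paper studies what can be done without forgetting
  when the alternative is a stationary hidden Markov model
  whose hidden transition density is bounded away from zero and infinity.
  The state and observation spaces are arbitrary standard Borel spaces,
  and the emission distributions are unrestricted.
  For each such alternative I construct an e-process in the natural filtration
  whose expected logarithm is, at every sample size,
  within a constant of that of the oracle likelihood ratio.
  The constant depends only on the bounds for the transition density.
  For the same alternatives I solve Vovk's problem
  about the martingales obtained by averaging the batch likelihood ratio backwards.
  They converge as the horizon grows.
  The infimum of their limits matches the batch likelihood ratio,
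  to within a constant factor on all data sequences,
  if and only if a positivity condition holds.
  For a directly observed reversible chain,
  the condition is that the transition density be positive semidefinite.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

There are two main ways of testing exchangeability online.
Conformal testing \citep{VGS:2022} uses one martingale in a reduced filtration.
It applies to any observation space,
but its value need not remain a valid measure of evidence
if we look at the data when deciding to stop.
Element-wise testing takes the infimum of a family of martingales in the natural filtration,
one for each IID distribution.
It allows all stopping rules,
but its standard implementation divides by the maximum likelihood under the null hypothesis,
which is infinite for continuous observations.

\citet{Vovk:2024} compares the two approaches and leaves two questions that we take up here.
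The broad one, raised in his conclusion,
is how one could obtain the power of conformal testing without forgetting.
The specific one, posed in his Sect.~6.3, concerns a candidate for doing so.
Take the optimal batch test for $N$ observations, the \emph{batch benchmark},
and average it backwards under each element of the null hypothesis.
When do the resulting martingales have limits as $N\to\infty$,
and are the limits useful for testing?

I will answer both questions for the exchangeability model
and for stationary hidden Markov alternatives
whose hidden transition density, relative to the stationary distribution,
lies in $[1/L,L]$ for some $L$.
The results are as follows.
\begin{itemize}
\item
  The backward averages converge for every IID distribution and on every data sequence.
  The limit is obtained by rescaling the alternative
  in the manner of Sinkhorn and Schr\"odinger (Theorem~\ref{thm:limit}).
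\item
  The infimum of the limits is within a constant factor of the batch benchmark on all data
  exactly when the rescaled alternatives are positively correlated in a certain sense
  (Theorem~\ref{thm:criterion}).
  This covers all positive semidefinite transition densities,
  for which the test has a simple formula (Corollary~\ref{cor:psd}).
  Without positivity the infimum can be useless.
\item
  With or without positivity, for each given alternative there is a non-randomized test
  that forgets nothing and whose expected log evidence at each sample size
  is within a constant of the best possible (Theorem~\ref{thm:regret}).
  The constant depends only on $L$.
  Thus, against these alternatives,
  forgetting and randomization together can gain only a bounded amount of expected log evidence.
\end{itemize}

Section~\ref{sec:history} discusses earlier work,
and Sect.~\ref{sec:setting} gives the definitions.
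Section~\ref{sec:scaling} introduces the rescaling,
which is used in Sect.~\ref{sec:batch}
to evaluate the batch benchmark to within a constant factor.
The three results listed above are proved in Sects.~\ref{sec:limit}--\ref{sec:regret}.
Section~\ref{sec:illustration} works out an example,
and Sect.~\ref{sec:conclusion} lists open questions.

\section{From batch to online tests of exchangeability}
\label{sec:history}

In the natural filtration there are no useful martingales
common to all IID distributions \citep{Vovk:2021,Ramdas:2022}.
Conformal martingales avoid this obstacle by reducing the filtration,
and so does the pairwise betting of \citet{Saha:2024}.
\citet{Ramdas:2022} keep the natural filtration and use the maximum likelihood,
as in universal inference \citep{Wasserman:2020}.
Their method works well for small alphabets,
but its loss grows with the size of the alphabet.
Batch testing against Markov alternatives is studied,
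mainly in the binary case, by \citet{Vovk:2023}.

Two general devices produce tests valid in the natural filtration.
We can apply an adjuster to the running maximum of a conformal martingale \citep{Choe:2026},
or we can mix optimal batch tests over their horizons
(see \citealt[Proposition~1]{Corenflos:2026}).
When evidence grows exponentially,
both lose an amount of order $\log n$ in log evidence at time $n$.
I know of no earlier bound of constant order
for hidden Markov alternatives on general observation spaces.

A bounded loss cannot be taken for granted.
\citet{Corenflos:2026} tests the Gaussian location model
against Gaussian alternatives with unknown location.
He shows that the worst-case loss is bounded
if the alternative variance is at least the null variance,
and is of order $\log\log n$ otherwise.
Comparisons of variances also govern the results of \citet{Hao:2026}
on exponential families.
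The criterion in Theorem~\ref{thm:criterion} is a nonparametric relative of these conditions.

That conditioning on frequencies leads to a tilted Markov chain
is classical for finite alphabets \citep{Csiszar:1987}.
For random matchings of two samples,
convergence to a Schr\"odinger bridge is proved by \citet{Harchaoui:2024}.
In our problem the states are hidden,
we condition on the whole empirical measure,
and we need convergence at every data sequence,
since an infimum over uncountably many martingales is sensitive to null sets.

\section{Tests, alternatives, and benchmarks}
\label{sec:setting}

\subsection{Testing without forgetting}

The observations $Z_1,Z_2,\dots$ take values in a standard Borel space $\ZZ$
and generate the natural filtration $(\FFF_n)$.
Let $\Theta$ be the set of all probability measures on $\ZZ$,
let $P_\theta:=\theta^\infty$, and let $\E^\theta$ be the expectation under $P_\theta$.
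We write $\hat\theta_n$ for the empirical measure of the first $n$ observations
and $\nu(h)$ for $\int h\,\dd\nu$.

An \emph{element-wise test} is a process $\inf_\theta S^\theta_n$,
where each $S^\theta$ is a nonnegative $(\FFF_n)$-martingale under $P_\theta$ starting from~1.
An \emph{e-process} is a nonnegative $(\FFF_n)$-adapted process $E$
such that $\E^\theta E_\tau\le1$ for all $\theta$ and all bounded stopping times $\tau$.
The e-processes are exactly the nonnegative adapted processes
dominated by element-wise tests \citep{Ramdas:2020}:
take the martingale part of the Snell envelope under each $P_\theta$.
By de Finetti's theorem they are valid under all exchangeable distributions on $\ZZ^\infty$.

\subsection{Hidden Markov alternatives}

Let $\XX$ be a standard Borel space of hidden states.
Our alternative $Q$ is specified by a measure $\mu\in\Theta$,
a Markov kernel $z\mapsto\lambda_z$ from $\ZZ$ to $\XX$,
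and a measurable function $k$ on $\XX^2$.
Throughout the paper we assume that
\begin{equation}\label{eq:L}
  1/L\le k(x,x')\le L
\end{equation}
and that $\pi:=\int\lambda_z\,\mu(\dd z)$ satisfies
$\pi(k(x,\cdot))=\pi(k(\cdot,x))=1$ for all $x$.
For a bounded function $h$ on $\XX$ and data $z_1,\dots,z_n$, set
\[
  W_n[h]
  :=
  \int h(x_n)\prod_{i=1}^{n-1}k(x_i,x_{i+1})\prod_{i=1}^n\lambda_{z_i}(\dd x_i),
  \qquad
  W_n:=W_n[1].
\]
Then $Q$ is the probability measure whose density on $\FFF_n$ relative to $P_\mu$ is $W_n$.

In the usual description,
the hidden states form a stationary Markov chain
with transition kernel $k(x,x')\pi(\dd x')$,
and each state independently emits an observation.
Here $\mu$ is the distribution of one observation,
and $\lambda_z$ is the conditional distribution of a state given that it emits $z$.
Condition~\eqref{eq:L} does not involve the emission distributions.
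It holds, for some $L$, for every finite-state chain with positive transition probabilities.
A \emph{directly observed} chain is the case $\XX=\ZZ$, $\lambda_z=\delta_z$.

The letter $C$ and the symbols $O(\cdot)$ and $\asymp$ refer to constants
that depend only on $L$, and on the order of a moment when there is one.
The value of $C$ may change from line to line.

\subsection{Benchmarks}

The \emph{upper benchmark} is the oracle likelihood ratio $W_n$,
which is only required to be valid under $P_\mu$.
The \emph{regret} of an e-process $E$ against $Q$ at time $n$ is $\E_Q\log(W_n/E_n)$.
It is nonnegative by Jensen's inequality.

Let $\overline W_n$ be the average of $W_n$ over the $n!$ orderings of its arguments.
The \emph{batch benchmark} is
\[
  B_n:=W_n/\overline W_n,
  \qquad B_0:=1.
\]
It is the likelihood ratio of $Q$ to the exchangeability model
given the bag (multiset) of the first $n$ observations.
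The martingales in Vovk's problem are
\begin{equation}\label{eq:backward}
  S^{\theta,N}_n(z_1,\dots,z_n)
  :=
  \int B_N(z_1,\dots,z_N)\,\theta(\dd z_{n+1})\cdots\theta(\dd z_N),
  \quad n\le N.
\end{equation}
This formula defines them everywhere, even if $\theta$ is singular to $\mu$.

\section{Rescaling the alternative}
\label{sec:scaling}

\subsection{The scaling equations}

We would like to reweight the observations under $Q$
so that their distribution becomes a given $\theta\in\Theta$.
Fix $x_0\in\XX$.
For bounded measurable functions $a,b$ on $\XX$, put
\[
  r:=e^a,\quad l:=e^b,\quad
  f(z):=\log\lambda_z(lr),\quad
  \rho:=\int e^{-f(z)}\lambda_z\,\theta(\dd z).
\]
The \emph{scaling equations} are
\begin{equation}\label{eq:scaling}
  r(x)=\rho\bigl(k(x,\cdot)r\bigr),\quad
  l(x)=\rho\bigl(k(\cdot,x)l\bigr)
  \quad(x\in\XX),
  \qquad l(x_0)=r(x_0).
\end{equation}
For a directly observed chain this is the Schr\"odinger system with both marginals $\theta$;
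for finitely supported $\theta$ it is the matrix scaling of \citet{Sinkhorn:1964}.

Let us first see what any solution must look like.
By definition $\rho(lr)=1$.
By \eqref{eq:L}, both $r/\rho(r)$ and $l/\rho(l)$ take values in $[1/L,L]$.
Hence $\rho(l)\rho(r)\in[1/L,L]$, $l(x)r(x')\in[L^{-3},L^3]$,
and $a,b,f$ are bounded by $C$.
Define
\[
  m(\dd x,\dd z):=e^{-f(z)}l(x)r(x)\lambda_z(\dd x)\theta(\dd z),
  \qquad
  p(x,x'):=\frac{k(x,x')}{r(x)l(x')}.
\]
The $z$-marginal of $m$ is $\theta$.
The function $p$ takes values in $[L^{-4},L^4]$
and has $m$-integral~1 in each argument.
So there is a stationary ergodic Markov chain $(X_i,Z_i)$
with distribution $m$ and transition kernel $p(x,x')m(\dd x',\dd z')$.
We denote its law by $Q_\theta$.
The density of its first $n$ steps relative to $\prod_i\lambda_{z_i}(\dd x_i)\theta(\dd z_i)$ is
\begin{equation}\label{eq:density}
  l(x_1)r(x_n)\prod_{i=1}^{n-1}k(x_i,x_{i+1})\prod_{i=1}^ne^{-f(z_i)}.
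\end{equation}
In particular, the upper benchmark for $Q_\theta$,
i.e., its density on $\FFF_n$ relative to $P_\theta$, satisfies
\begin{equation}\label{eq:Wtheta}
  W^\theta_n\asymp W_n\exp(-n\hat\theta_n(f)).
\end{equation}

For functions $h$ on $\XX\times\ZZ$, set
\begin{align*}
  Th(x)&:=\int p(x,x')h(x',z')\,m(\dd x',\dd z'),\\
  \Pi h(z)&:=e^{-f(z)}\int h(x,z)l(x)r(x)\,\lambda_z(\dd x).
\end{align*}
Thus $\Pi$ is the conditional expectation given $z$,
an orthogonal projection in $L^2(m)$.
The adjoint $T^*$ is obtained by transposing $p$.
We will often use the identity
\begin{equation}\label{eq:transfer}
  \iint k(x,x')r(x')e^{-f(z)}h(x',z)\,\lambda_z(\dd x')\theta(\dd z)=r(x)\,Th(x).
\end{equation}

Call $h$ \emph{centred} if $m(h)=0$, and write $h^\circ:=h-m(h)$.
Subtracting $L^{-4}$ from $p$ shows that $T$ and $T^*$ contract, by the factor $1-L^{-4}$,
both the oscillation of a bounded function and the $L^2(m)$-norm of a centred function.
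Besides, $\|Th\|_\infty$ and $\|T^*h\|_\infty$ are at most $L^4\|h\|_2$.
Therefore, for centred $h$,
\begin{equation}\label{eq:G}
  Gh:=\sum_{j\ge1}T^jh
  \quad\text{satisfies}\quad
  \|Gh\|_\infty\le C\|h\|_2,
  \quad
  T(h+Gh)=Gh.
\end{equation}

The next lemma uses the total variation norm for measures and the supremum norm for functions.
Derivatives in $\theta$ are taken along signed measures of total mass~0.
The approach through the implicit function theorem
is that of \citet{Carlier:2020} for Schr\"odinger systems.

\begin{lemma}\label{lem:scaling}
  For every $\theta\in\Theta$,
  the equations \eqref{eq:scaling} have exactly one solution $(a_\theta,b_\theta)$.
  It is a smooth function of $\theta$,
  and its derivatives of orders up to three are bounded by $C$.
\end{lemma}

\begin{proof}
  Put $\gamma(a,b):=(a(x_0)-b(x_0))/2$ and
  \[
    \Psi(a,b,\theta)(x)
    :=
    \bigl(
      a(x)-\log\rho(k(x,\cdot)r)+\gamma,\;
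      b(x)-\log\rho(k(\cdot,x)l)-\gamma
    \bigr).
  \]
  At a zero of $\Psi$, the integral of $l(x)k(x,x')r(x')$ over $\rho\otimes\rho$
  equals both $e^\gamma$ and $e^{-\gamma}$.
  So the zeros of $\Psi$ are the solutions of \eqref{eq:scaling}.
  On a ball of radius $1/C$ around any of them, with signed $\theta$ allowed,
  $\Psi$ is smooth and its derivatives of orders up to three are bounded by $C$.

  At a solution, the derivative of $\Psi$ in $(a,b)$ is the operator
  \[
    J(u,v)
    =
    \bigl(
      u-T(u-\Pi(u+v))+\gamma(u,v),\;
      v-T^*(v-\Pi(u+v))-\gamma(u,v)
    \bigr).
  \]
  The equation $J(u,v)=(s,t)$ splits into its mean and its centred part:
  \begin{gather}
    m(u+v)+\gamma(u,v)=m(s),\qquad m(u+v)-\gamma(u,v)=m(t),\label{eq:means}\\
    (u^\circ,v^\circ)=(s^\circ,t^\circ)+(T\oplus T^*)R(u^\circ,v^\circ),\label{eq:centred}
  \end{gather}
  where $R(u,v):=(u-\Pi(u+v),v-\Pi(u+v))$.
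  Since $\Pi$ is an orthogonal projection,
  $R$ is an isometry of $L^2(m)\oplus L^2(m)$, and it preserves centred pairs.
  Hence \eqref{eq:centred} has a unique solution, given by a Neumann series.
  The series converges uniformly, and the solution is unique as a pair of bounded functions,
  because $T$ and $T^*$ are bounded from $L^2(m)$ to the supremum norm.
  Now \eqref{eq:means} determines $m(u+v)$ and $\gamma(u,v)$, and so also $m(u)$ and $m(v)$.
  Thus $J$ is invertible and $\|J^{-1}\|\le C$.

  By the implicit function theorem,
  every solution extends to a locally unique smooth branch
  on a ball of radius $1/C$ around $\theta$,
  with the stated bounds on the derivatives.
  Solutions can therefore be continued uniquely along every segment in $\Theta$,
  and their number does not depend on $\theta$.
  For $\theta=\delta_z$, the equations say that $r$ and $l$
  are positive right and left eigenfunctions of the kernel $k$ relative to $\lambda_z$,
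  with eigenvalue $\lambda_z(lr)$ and with $l(x_0)=r(x_0)$.
  Under \eqref{eq:L}, positive right and left eigenfunctions exist,
  share their eigenvalue, and are unique up to scalar factors \citep{Birkhoff:1957}.
  The two normalizations fix these factors.
\end{proof}

We attach the subscript $\theta$ to $f$ and the other objects when needed.
Notice that $a_\mu=b_\mu=0$, so that $f_\mu=0$ and the observations have law $Q$ under $Q_\mu$.

The solution and its derivatives were built from integrals
by successive approximations and uniformly convergent series.
They are therefore measurable in any parameter
on which $\theta$ and the directions of differentiation depend measurably.
By Fubini's theorem the derivatives commute with integration over directions.
I will use both facts without further mention.

\subsection{The potential}

Define the \emph{potential}
\[
  \Phi(\theta):=\theta(f_\theta).
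\]
For finitely supported $\theta$,
let $L^2_0(\theta)$ be the space of functions on its support with mean~0,
let $A$ be the restriction of $\Pi G$ to this space,
and put $\Sigma_\theta:=I+A+A^*$.
This is the long-run covariance operator of the observations under $Q_\theta$:
\begin{equation}\label{eq:Sigma}
  \langle\phi,\Sigma_\theta\phi\rangle
  =
  \theta(\phi^2)+2\sum_{j\ge1}\Cov_{Q_\theta}\bigl(\phi(Z_1),\phi(Z_{j+1})\bigr).
\end{equation}

\begin{lemma}\label{lem:potential}
  Let $(u,v)$ be the derivative of $(a_\theta,b_\theta)$ in a direction $\eta$.
  Then
  \[
    m(u+v)=0,\qquad
    Df_\theta[\eta]=\Pi(u+v),\qquad
    D\Phi(\theta)[\eta]=\eta(f_\theta).
  \]
  If $\theta$ is finitely supported, $\Sigma_\theta$ is positive definite,
  and for $\eta=\phi\theta$ with $\phi\in L^2_0(\theta)$ we have,
  on the support of $\theta$,
  \[
    \Pi u^\circ=A\Sigma_\theta^{-1}\phi,\qquad
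    \Pi v^\circ=A^*\Sigma_\theta^{-1}\phi,\qquad
    D^2\Phi(\theta)[\eta,\eta]=\langle\phi,(I-\Sigma_\theta^{-1})\phi\rangle.
  \]
\end{lemma}

\begin{proof}
  Differentiating $\Psi=0$ gives $J(u,v)=(s,t)$,
  where $s(x)=\eta(\Pi p(x,\cdot))$ and $t(x)=\eta(\Pi p(\cdot,x))$.
  Both have $m$-mean $\eta(\ZZ)=0$, and so $m(u+v)=0$ by \eqref{eq:means}.
  The formula for $Df_\theta$ follows from the definition of $f$.
  It gives $\theta(Df_\theta[\eta])=0$, and hence the formula for $D\Phi$.

  For $\eta=\phi\theta$ we have $s=T\phi$ and $t=T^*\phi$.
  With $\psi:=\phi-\Pi(u^\circ+v^\circ)$,
  equation \eqref{eq:centred} becomes
  $u^\circ=T(\psi+u^\circ)$ and $v^\circ=T^*(\psi+v^\circ)$.
  Thus $\Pi u^\circ=A\psi$, $\Pi v^\circ=A^*\psi$, and $\Sigma_\theta\psi=\phi$.
  So $\Sigma_\theta$ is onto and, being a covariance operator, positive definite.
  Finally,
  $D^2\Phi(\theta)[\eta,\eta]=\langle\phi,\Pi(u+v)\rangle=\langle\phi,\phi-\psi\rangle$.
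\end{proof}

\subsection{Substituting the empirical measure}

For a nonatomic $\theta$, the empirical measure never approaches $\theta$ in total variation.
Smoothness in that norm is nevertheless enough if we add the observations one at a time.
This interpolation is known from central limit theorems
for functionals of empirical measures \citep{Jourdain:2021,Flenghi:2022}.

\begin{lemma}\label{lem:empirical}
  Let $\Gamma(\nu)$ be one of $\Phi(\nu)$, $\nu(f_\nu^2)$, and $f_\nu(z_0)$, where $z_0\in\ZZ$.
  Let $\theta\in\Theta$, $q\ge2$, and $g(z):=D\Gamma(\theta)[\delta_z-\theta]$.
  Under both $P_\theta$ and $Q_\theta$,
  \[
    \bigl\|\Gamma(\hat\theta_n)-\Gamma(\theta)-\hat\theta_n(g)\bigr\|_q\le\frac Cn,
    \qquad
    \bigl\|\hat\theta_n(g)\bigr\|_q\le C\sqrt{\frac{\theta(g^2)}{n}}+\frac Cn.
  \]
\end{lemma}

\begin{proof}
  Let $h_1,\dots,h_n$ be random functions on $\ZZ$,
  with $h_i$ determined by $Z_1,\dots,Z_{i-1}$.
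  Suppose $\theta(h_i)=0$, $\|h_i\|_\infty\le C$, and $\|h_{i+1}-h_i\|_\infty\le C/n$.
  Then, for $j\le n$,
  \begin{equation}\label{eq:Rosenthal}
    \Bigl\|\sum_{i\le j}h_i(Z_i)\Bigr\|_q
    \le
    C+C\Bigl\|\sum_{i\le j}\theta(h_i^2)\Bigr\|_{q/2}^{1/2}.
  \end{equation}
  Under $P_\theta$ this is the inequality of \citet[Theorem~21.1]{Burkholder:1973},
  which bounds the $L^q$-norm of a martingale by a multiple of the $L^q$-norms
  of its largest increment and of the square root of its predictable quadratic variation.
  Under $Q_\theta$, adjoin $X_0$ by stationarity and write
  \[
    h_i(Z_i)
    =
    \bigl[h_i(Z_i)+Gh_i(X_i)-Gh_i(X_{i-1})\bigr]
    +
    \bigl[Gh_i(X_{i-1})-Gh_i(X_i)\bigr].
  \]
  By \eqref{eq:G} and $p\le L^4$,
  the first brackets are bounded martingale differences
  with conditional variances at most $C\theta(h_i^2)$.
  The second brackets add up to $O(1)$, by summation by parts.
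  So \eqref{eq:Rosenthal} holds again.

  Put $\theta_j:=\theta+n^{-1}\sum_{i\le j}(\delta_{Z_i}-\theta)\in\Theta$,
  so that $\theta_n=\hat\theta_n$.
  Let $F$ be either $\Gamma$ or $\nu\mapsto D\Gamma(\nu)[\delta_z-\theta]$.
  Its first two derivatives are bounded by Lemma~\ref{lem:scaling}, and so
  \begin{equation}\label{eq:telescope}
    F(\theta_j)-F(\theta)
    =
    \frac1n\sum_{i\le j}DF(\theta_{i-1})[\delta_{Z_i}-\theta]+O(1/n).
  \end{equation}
  By \eqref{eq:Rosenthal} the right-hand side has $L^q$-norm $O(n^{-1/2})$.
  The second choice of $F$ thus shows that
  $h_i(z):=(D\Gamma(\theta_{i-1})-D\Gamma(\theta))[\delta_z-\theta]$
  has $L^q$-norm $O(n^{-1/2})$ for each $z$.
  Minkowski's inequality gives $\|\sum_i\theta(h_i^2)\|_{q/2}\le C$.
  By \eqref{eq:telescope} with $F=\Gamma$,
  the remainder in the lemma is $n^{-1}\sum_ih_i(Z_i)+O(1/n)$,
  and \eqref{eq:Rosenthal} gives the first bound.
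  The second is \eqref{eq:Rosenthal} with $h_i=g$.
\end{proof}

In particular, the random variables
\begin{equation}\label{eq:Delta}
  \Delta^\theta_n:=n\hat\theta_n(f_\theta)-n\Phi(\hat\theta_n)
  \quad\text{satisfy}\quad
  \|\Delta_n^\theta\|_q\le C
\end{equation}
under both $P_\theta$ and $Q_\theta$.

\section{The batch benchmark to within a constant factor}
\label{sec:batch}

The denominator of the batch benchmark is an average of $n!$ terms.
It can be replaced by one solution of the scaling equations.

\begin{theorem}\label{thm:batch}
  Under \eqref{eq:L}, for all $n\ge1$ and all data sequences,
  \[
    \overline W_n\asymp\exp\bigl(n\Phi(\hat\theta_n)\bigr).
  \]
\end{theorem}

For a directly observed chain, $n!\,\overline W_n$ is a weighted count of Hamiltonian paths.
Related estimates for permanents and Hamiltonian cycles of dense matrices
are given by \citet{Barvinok:2013}, \citet{McCullagh:2014},
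\citet{Han:2024}, and \citet{Divoux:2026}.
The proof below removes one observation at a time and allows hidden states.
Each removal makes an error of order $1/n$,
which could accumulate to a power of $n$.
The main point is that this error has mean zero.

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
  For a bag $U$ of size $n$ with empirical measure $\theta$,
  let $Y_U(x)$ be the average over its orderings of
  \[
    \int k(x,x_1)\prod_{i=1}^{n-1}k(x_i,x_{i+1})\prod_{i=1}^n\lambda_{z_i}(\dd x_i).
  \]
  Then $Y_U\asymp\overline W_n$, and for $n\ge2$,
  \begin{equation}\label{eq:recursion}
    Y_U(x)=\iint k(x,x')Y_{U-z}(x')\,\lambda_z(\dd x')\theta(\dd z),
  \end{equation}
  where $U-z$ is $U$ with one copy of $z$ removed.

  The empirical measure of $U-z$ is $\theta^z:=\theta-(\delta_z-\theta)/(n-1)$.
  Let $(u_z,v_z)$ be the derivative of $(a_\theta,b_\theta)$
  in the direction $\delta_z-\theta$.
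  Taylor's formula and Lemmas~\ref{lem:scaling} and~\ref{lem:potential} give
  \begin{align}
    (n-1)\Phi(\theta^z)
    &=n\Phi(\theta)-f_\theta(z)+\frac{\Pi(u_z+v_z)(z)}{2n}+O(n^{-2}),
    \label{eq:Taylor}\\
    a_{\theta^z}(x)
    &=a_\theta(x)-\frac{u_z(x)}{n}+O(n^{-2}).\notag
  \end{align}
  The coefficients of $1/n$ add up to
  \[
    \xi_\theta(x,z):=\tfrac12\Pi(u_z+v_z)(z)-u_z(x).
  \]

  Let us check that $\xi_\theta$ is centred.
  We have
  \[
    2m(\xi_\theta)=\int\Pi v_z(z)\,\theta(\dd z)-\int\Pi u_z(z)\,\theta(\dd z).
  \]
  The last integral is the trace of the operator
  $\phi\mapsto\int\phi(z)\,\Pi u_z\,\theta(\dd z)$
  on the finite-dimensional space $L^2(\theta)$.
  This operator vanishes on constants,
  and by Lemma~\ref{lem:potential} its compression to $L^2_0(\theta)$ is $A\Sigma_\theta^{-1}$.
  Treating the other integral in the same way, we get
  \[
    2m(\xi_\theta)=\tr(A^*\Sigma_\theta^{-1})-\tr(A\Sigma_\theta^{-1})=0,
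  \]
  since $\Sigma_\theta$ is self-adjoint.

  We can therefore define the bounded function $\chi_\theta:=G\xi_\theta$
  for every finitely supported $\theta$.
  It is Lipschitz in $\theta$ with constant $C$.
  Indeed, $\chi_\theta=(I-T_0)^{-1}T\xi_\theta$,
  where $T_0h:=Th-m(h)$ acts on bounded functions on $\XX$.
  Both $T_0$ and $T\xi_\theta$ are Lipschitz in $\theta$ by Lemma~\ref{lem:scaling},
  and $\|(I-T_0)^{-1}\|\le C$ because $T$ contracts oscillations;
  now use the resolvent identity.
  In particular, $\chi_{\theta^z}/(n-1)=\chi_\theta/n+O(n^{-2})$.

  Set
  \[
    \tilde Y_U(x):=\exp\bigl(n\Phi(\theta)+a_\theta(x)+\chi_\theta(x)/n\bigr).
  \]
  By \eqref{eq:Taylor} and \eqref{eq:transfer},
  the right-hand side of \eqref{eq:recursion} with $\tilde Y$ in place of $Y$ is
  \[
    e^{n\Phi(\theta)}r(x)\,
    T\exp\Bigl(\frac{\xi_\theta+\chi_\theta}{n}+O(n^{-2})\Bigr)(x)
    =
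    \tilde Y_U(x)\,e^{O(n^{-2})},
  \]
  because $T(\xi_\theta+\chi_\theta)=\chi_\theta$.
  The recursion has nonnegative coefficients.
  Hence the supremum of $|\log(Y_U(x)/\tilde Y_U(x))|$ over $x$ and the bags of size $n$
  exceeds that for size $n-1$ by at most $C/n^2$.
  For $n=1$ it is at most $C$.
  So $Y_U\asymp\tilde Y_U\asymp e^{n\Phi(\theta)}$.
\end{proof}

\section{The backward averages converge}
\label{sec:limit}

For $\theta\in\Theta$ define $S^\theta_0:=1$ and
\begin{equation}\label{eq:limit}
  S^\theta_n
  :=
  \frac{W_n[r_\theta]}{\rho_\theta(r_\theta)}\prod_{i=1}^ne^{-f_\theta(z_i)},
  \qquad n\ge1.
\end{equation}
By \eqref{eq:scaling} this is a test martingale under $P_\theta$ in the natural filtration.
It is within a factor of $L$ of $W_n\exp(-n\hat\theta_n(f_\theta))$.

\begin{theorem}\label{thm:limit}
  Under \eqref{eq:L}, for every $\theta\in\Theta$, every $n$, and every $z_1,\dots,z_n$,
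  \[
    \lim_{N\to\infty}S^{\theta,N}_n(z_1,\dots,z_n)=S^\theta_n(z_1,\dots,z_n).
  \]
\end{theorem}

There is no exceptional set,
and so the theorem applies whether the data come from the null hypothesis or from $Q$.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
  The case $n=0$ is trivial.
  Fix $\theta$, and let $\tilde Q_N$ be the probability measure on $(\XX\times\ZZ)^N$
  with density $\prod_{i<N}k(x_i,x_{i+1})/\overline W_N$
  relative to $\prod_i\lambda_{z_i}(\dd x_i)\theta(\dd z_i)$.
  Write $\tilde\E_N$ for the expectation under $\tilde Q_N$
  and $U$ for the bag of the $N$ observations.
  This bag has the same distribution under $\tilde Q_N$ as under $P_\theta$.

  By \eqref{eq:density} and Theorem~\ref{thm:batch},
  the density of $\tilde Q_N$ relative to $Q_\theta$ is at most $C\exp(\Delta^\theta_N)$.
  Since $\Delta_N^\theta$ is a function of $U$,
  \eqref{eq:Delta} gives, for every event $H$ and every $M>0$,
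  \[
    \tilde Q_N(H)\le C/M+Ce^MQ_\theta(H).
  \]
  So convergence in $Q_\theta$-probability implies convergence in $\tilde Q_N$-probability.

  Inserting an observation $z$ between hidden states $x$ and $x'$
  multiplies the weight of a path by
  \[
    I_z(x,x'):=\frac{\int k(x,y)k(y,x')\,\lambda_z(\dd y)}{k(x,x')}.
  \]
  Under $Q_\theta$, the pair $(X_1,X_2)$ has distribution
  $l(x)k(x,x')r(x')\rho(\dd x)\rho(\dd x')$.
  By \eqref{eq:scaling}, the mean of $I_z(X_1,X_2)$ is $\lambda_z(lr)=e^{f(z)}$ for every $z$.
  The ergodic theorem now gives
  \[
    \bar I_z:=\frac1{N-1}\sum_{i<N}I_z(X_i,X_{i+1})\to e^{f(z)}
  \]
  in $Q_\theta$-probability, and hence in $\tilde Q_N$-probability.

  Fix $z_1,\dots,z_n$.
  A random ordering of the enlarged bag $U+z_1+\dots+z_n$
  is obtained by inserting the new observations into a random ordering of $U$.
  With probability tending to~1 they fall into distinct interior gaps,
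  and these gaps are then uniformly distributed.
  In all cases the weight changes by a factor in $[L^{-3n},L^{3n}]$.
  Therefore,
  \begin{equation}\label{eq:insertion}
    \frac{\overline W_{N+n}(U+z_1+\dots+z_n)}{\overline W_N(U)}
    =
    \tilde\E_N\Bigl(\prod_{j=1}^n\bar I_{z_j}\Bigm|U\Bigr)+o(1)
    \to
    \prod_{j=1}^ne^{f(z_j)}
  \end{equation}
  in probability.
  The ratio is bounded away from $0$ and $\infty$,
  and so its reciprocal converges in mean.

  Put $h_N(x):=\tilde\E_Nk(x,X_1)\in[1/L,L]$.
  Express the integral in \eqref{eq:backward} over the last $N$ observations,
  together with their hidden states, as an expectation under $\tilde Q_N$.
  Then \eqref{eq:insertion} gives
  \[
    S^{\theta,N+n}_n=W_n[h_N]\prod_{j=1}^ne^{-f(z_j)}+o(1).
  \]
  It remains to prove that $h_N\to r/\rho(r)$ uniformly.
  Separating the first observation, we have
  \[
    h_{N+1}(x)
    =
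    \iint k(x,x')\,
    \tilde\E_N\biggl(k(x',X_1)\frac{\overline W_N(U)}{\overline W_{N+1}(U+z)}\biggr)
    \lambda_z(\dd x')\theta(\dd z).
  \]
  By \eqref{eq:insertion} and dominated convergence in $z$,
  this equals $\rho(k(x,\cdot)h_N)+o(1)$ uniformly in $x$.
  In other words, $h_{N+1}/r=T(h_N/r)+o(1)$.
  As $T$ contracts oscillations, the oscillation of $h_N/r$ tends to~0.
  The same calculation with $k(x,x')$ replaced by~1 gives $1=\rho(h_N)+o(1)$,
  which identifies the limit of $h_N/r$ as $1/\rho(r)$.
\end{proof}

\begin{remark}
  Some restriction on the alternative is necessary.
  Let $\ZZ=\{0,1\}$ and let $\theta$ be uniform.
  Take independent observations whose odds $o_i$ in favour of~1
  equal 1 and 2 on alternate blocks, with $o_1=1$.
  If $o_i=o$ for $M<i\le N$,
  then $B_N$ is the ratio of $\prod_{i\le M}(o_i/o)^{z_i}$
  to its average over the orderings of $z_1,\dots,z_N$.
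  For fixed $M$ and $N\to\infty$,
  the law of large numbers gives $S_1^{\theta,N}(1)\to2/(1+o)$.
  So if the blocks grow fast enough, both $1$ and $2/3$ are limit points.
\end{remark}

\section{When the limit can be used for testing}
\label{sec:criterion}

The limits \eqref{eq:limit} define the element-wise test
\[
  S_n:=\inf_{\theta\in\Theta}S^\theta_n.
\]
Taking $\theta=\hat\theta_n$ and using Theorem~\ref{thm:batch},
we see that always $S_n\le CB_n$.
The next theorem says when the opposite inequality holds.

\begin{theorem}\label{thm:criterion}
  Under \eqref{eq:L}, the following conditions are equivalent.
  \begin{itemize}
  \item[\textup{(a)}]
    For every finitely supported $\theta$ and every function $\phi$ on its support,
    \[
      \sum_{j\ge1}\Cov_{Q_\theta}\bigl(\phi(Z_1),\phi(Z_{j+1})\bigr)\ge0.
    \]
  \item[\textup{(b)}]
    For some $c>0$, we have $S_n\ge cB_n$ for all $n$ and all data sequences.
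  \item[\textup{(c)}]
    For some $c>0$, $cB_n$ is an e-process.
  \end{itemize}
  If they hold, $c$ can be chosen to depend only on $L$,
  and then the regret of $cB_n$ is at most $C$
  against every $Q_\theta$, $\theta\in\Theta$, at every time.
  If they fail, $S_n/B_n$ tends to~0 exponentially fast on some data sequence.
\end{theorem}

Thus if any element-wise test keeps up with the batch benchmark on all data,
the limit test does.
In that case not knowing the marginal distribution of the observations,
which may be an infinite-dimensional parameter, costs only a constant.

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
  By Theorem~\ref{thm:batch} and \eqref{eq:Wtheta},
  \begin{equation}\label{eq:compare}
    B_n\asymp S_n^\theta\exp(\Delta^\theta_n)\asymp W_n^\theta\exp(\Delta^\theta_n)
    \quad\text{for all $\theta\in\Theta$}.
  \end{equation}
  By \eqref{eq:Sigma}, condition (a) says that $\Sigma_\theta-I$ is positive semidefinite
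  for all finitely supported $\theta$.

  Suppose (a) holds.
  By Lemma~\ref{lem:potential},
  $\Phi$ is convex on the segment between any two finitely supported measures $\theta$ and $\nu$.
  Hence
  \[
    \Phi(\nu)\ge\Phi(\theta)+(\nu-\theta)(f_\theta)=\nu(f_\theta).
  \]
  For finitely supported $\nu$, the inequality $\Phi(\nu)\ge\nu(f_\theta)$
  extends to all $\theta\in\Theta$,
  since $f_{\hat\theta_N}(z)\to f_\theta(z)$ in $P_\theta$-probability
  for each $z$ by Lemma~\ref{lem:empirical}.
  Thus $\Delta^\theta_n\le0$ always,
  and \eqref{eq:compare} gives (b) with $c$ depending only on $L$.
  The bound on the regret follows from \eqref{eq:compare} and \eqref{eq:Delta}.
  Clearly, (b) implies (c).

  Now suppose (a) fails at a finitely supported $\theta$,
  so that $\Sigma_\theta^{-1}-I$ has a positive eigenvalue.
  Under $Q_\theta$, write $\sqrt n(\hat\theta_n-\theta)=\phi_n\theta$.
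  By the central limit theorem for bounded functions of a uniformly ergodic chain
  \citep[Chap.~17]{Meyn:2009},
  $\phi_n$ converges in distribution to a centred Gaussian vector in $L^2_0(\theta)$
  with the nondegenerate covariance $\Sigma_\theta$.
  By Taylor's formula,
  \[
    \Delta^\theta_n-\tfrac12\langle\phi_n,(\Sigma_\theta^{-1}-I)\phi_n\rangle\to0
    \quad\text{in probability}.
  \]
  So $\Delta_n^\theta$ has a limiting distribution that is unbounded above,
  and $\limsup_n\Delta_n^\theta\ge M$ has positive probability for each $M$.
  By \eqref{eq:Taylor}, deleting the first observation changes $\Delta_n^\theta$ by
  $f_{\hat\theta_n}(Z_1)-f_\theta(Z_1)+O(1/n)$.
  This tends to~0 almost surely, as $\theta$ is finitely supported.
  The upper limit is therefore shift-invariant,
  and by ergodicity it is $\infty$ almost surely.

  Let $\tau$ be the first $n\ge1$ with $\Delta_n^\theta\ge M$.
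  By \eqref{eq:compare},
  \[
    \E^\theta B_{\tau\wedge N}
    \ge
    \frac{e^M}{C}\,Q_\theta(\tau\le N)
    \to\frac{e^M}{C}
    \quad\text{as $N\to\infty$}.
  \]
  Since $M$ is arbitrary, (c) fails.
  Finally, $D^2\Phi(\theta)$ has a negative direction,
  so some $\nu$ with the same support as $\theta$ satisfies $\nu(f_\theta)>\Phi(\nu)$.
  On data from this support with $\hat\theta_n\to\nu$,
  $\Delta_n^\theta$ grows linearly,
  and $S_n/B_n\le C\exp(-\Delta_n^\theta)$.
\end{proof}

Call $k$ \emph{positive semidefinite} if it is symmetric
and all matrices $(k(x_i,x_j))$ are positive semidefinite.
This is so if one step of the hidden chain consists of two steps of a reversible chain
with transition density $k'$, that is, if $k(x,x')=\pi(k'(x,\cdot)k'(x',\cdot))$.
A typical example is a reversible continuous-time process,
such as a drifting parameter, inspected at regular times.

\begin{corollary}\label{cor:psd}
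  Suppose $k$ satisfies \eqref{eq:L} and is positive semidefinite,
  and let $\HHH$ be its reproducing kernel Hilbert space.
  Then the conditions of Theorem~\ref{thm:criterion} hold,
  and
  \begin{equation}\label{eq:explicit}
    E^+_n
    :=
    \frac{W_n}{L\max_{\|g\|_{\HHH}\le1}\prod_{i=1}^n\lambda_{z_i}(g^2)},
    \qquad E_0^+:=1,
  \end{equation}
  is an e-process with $E^+_n\le S_n\le L^2E^+_n$ and $E^+_n\asymp B_n$.
  Conversely, for a directly observed chain with a symmetric $k$ satisfying \eqref{eq:L},
  the conditions of Theorem~\ref{thm:criterion} imply that $k$ is positive semidefinite.
\end{corollary}

The denominator of \eqref{eq:explicit} takes the place of the infinite maximum likelihood.
It resembles the penalized likelihood for root densities of \citet{Good:1971}.
In the directly observed case, the convexity of $\Phi$ for positive kernels
is known in entropic optimal transport \citep{Feydy:2019}.

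\begin{proof}[Proof of Corollary~\ref{cor:psd}]
  For symmetric $k$, uniqueness in Lemma~\ref{lem:scaling} gives $l=r$.
  If $k$ is positive semidefinite, so are the kernel $p$ and the operator $T$.
  Each covariance in (a) is then $\langle\phi^\circ,T^j\phi^\circ\rangle\ge0$.

  Let $\iota:\HHH\to L^2(\rho)$ be the inclusion map,
  so that $\iota^*h(x)=\rho(k(x,\cdot)h)$.
  The identity $\iota\iota^*(rh)=r\,Th$ shows that $\|\iota\|\le1$,
  since the $x$-marginal of $m$ is $r^2\rho$.
  By \eqref{eq:scaling}, $r=\iota^*r\in\HHH$ and $\|r\|_{\HHH}^2=\rho(r^2)=1$.
  If $\|g\|_{\HHH}\le1$, Jensen's inequality gives
  \[
    \int\log\frac{\lambda_z(g^2)}{\lambda_z(r^2)}\,\theta(\dd z)
    \le\log\rho(g^2)\le0.
  \]
  So the maximum in \eqref{eq:explicit} is attained at $g=r_{\hat\theta_n}$
  and equals $\exp(n\Phi(\hat\theta_n))$.
  This gives $E_n^+\asymp B_n$ and $S_n\le L^2E^+_n$.
  Since every $r_\theta$ is in the unit ball, $E^+_n\le S_n^\theta$ for all $\theta$.

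  For a directly observed chain with symmetric $k$,
  $A=T(I-T)^{-1}$ on $L^2_0(\theta)$,
  where $T$ is self-adjoint with eigenvalues in $(-1,1)$.
  Condition (a) makes these eigenvalues nonnegative.
  As $T1=1$, the restriction of $p$ to any finite set is positive semidefinite,
  and so is that of $k$.
\end{proof}

\section{Forgetting gains at most a constant}
\label{sec:regret}

When positivity fails, no e-process matches the batch benchmark on all data sequences.
We will now see that an e-process can still match even the upper benchmark
on data generated from the given alternative.
The idea is to penalize $W_n$ whenever the empirical measure calls for rescaling.
Set
\[
  \kappa(\theta):=|\Phi(\theta)|+\theta(f_\theta^2),
  \qquad
  V_n:=n\kappa(\hat\theta_n).
\]
Let $n[j]$ be obtained from $n$ by keeping its $j$ leading binary digits
and replacing the remaining ones, if any, by zeros.
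The penalty is
\[
  V^*_n:=\max_{j\ge1}\bigl(V_{n[j]}-j\bigr)\ge-1.
\]

\begin{theorem}\label{thm:regret}
  There are constants $c,C>0$ depending only on $L$
  such that, for every alternative $Q$ of Sect.~\ref{sec:setting} satisfying \eqref{eq:L},
  \[
    E_n:=c\,W_n\exp(-2V_n^*),\qquad E_0:=1,
  \]
  is an e-process and
  \[
    \sup_{n\ge1}\E_Q\log\frac{W_n}{E_n}\le C.
  \]
  Moreover, $\E_Q\log^+(M_n/E_n)\le C$
  for every $n$ and every nonnegative, possibly randomized,
  statistic $M_n$ of the first $n$ observations with $\E^\mu M_n\le1$.
\end{theorem}

The last statement covers every conformal test martingale,
and every other process in the general scheme of \citet[Sect.~4]{Vovk:2024}.
The competitor may be designed for the given $Q$ and $n$.
There is no conflict with the examples in \citet[Sect.~5]{Vovk:2024},
which concern exact domination on all data sequences.

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
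  Fix $\theta\in\Theta$ and write $\kappa:=\kappa(\theta)\le C$.
  We will cut time into windows of length about $1/\kappa$.

  \emph{Stopping inside a window.}
  Let $\chi:=G(f-\Phi(\theta))$.
  By \eqref{eq:G}, $\|\chi\|_\infty\le C\sqrt\kappa$ and $T(f+\chi)=\Phi(\theta)+\chi$.
  Since $f+\chi$ is bounded and $p\le L^4$,
  \[
    \log Te^{f+\chi}
    \le
    T(f+\chi)+C\,T\bigl((f+\chi)^2\bigr)
    \le
    \chi+C_1\kappa,
  \]
  where $C_1$ depends only on $L$.
  By \eqref{eq:transfer}, $e^{-C_1\kappa n}W_n[re^\chi]$, $n\ge1$,
  is a supermartingale under $P_\theta$.
  As $W_n[re^\chi]\asymp W_n$,
  every stopping time $\tau$ with $n\le\tau\le n+w$ satisfies
  \begin{equation}\label{eq:window}
    \E^\theta(W_\tau\mid\FFF_n)\le Ce^{C_1\kappa w}W_n.
  \end{equation}

  \emph{Fixed times.}
  We claim that
  \begin{equation}\label{eq:fixed}
    \E^\theta\bigl(W_ne^{-2V_n}\bigr)\le C(n\kappa)^{-5}
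    \quad\text{if $n\kappa\ge1/2$}.
  \end{equation}
  The statistic $V_n$ is symmetric in the observations and is at least $n\Phi(\hat\theta_n)$.
  So Theorem~\ref{thm:batch} gives
  \[
    \E^\theta\bigl(W_ne^{-2V_n}\bigr)
    =
    \E^\theta\bigl(\overline W_ne^{-2V_n}\bigr)
    \le
    C\,\E^\theta e^{-V_n}.
  \]
  For the functionals $\Phi(\nu)$ and $\nu(f_\nu^2)$,
  the functions $g$ of Lemma~\ref{lem:empirical} are
  \begin{equation}\label{eq:influence}
    f(z)-\theta(f)
    \quad\text{and}\quad
    f(z)^2-\theta(f^2)+2\theta\bigl(f\,Df_\theta[\delta_z-\theta]\bigr).
  \end{equation}
  Both are at most $C|f(z)|+C\sqrt\kappa$ in absolute value,
  and so $\theta(g^2)\le C\kappa$.
  For $n\kappa\ge1/2$ the lemma gives
  $\|\kappa(\hat\theta_n)-\kappa\|_{10}\le C\sqrt{\kappa/n}$.
  By Markov's inequality, $P_\theta(V_n<n\kappa/2)\le C(n\kappa)^{-5}$.
  Therefore $\E^\theta e^{-V_n}\le e^{-n\kappa/2}+C(n\kappa)^{-5}$,
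  which proves \eqref{eq:fixed}.

  \emph{Arbitrary stopping times.}
  Let $\tau\ge1$ be a bounded stopping time.
  We will show that $\E^\theta(W_\tau e^{-2V^*_\tau})\le C$;
  then $E$ is an e-process for $c:=1/C$.
  If $\kappa=0$, this follows from \eqref{eq:window} with $n=1$,
  since $W_1=1$ and $V^*_\tau\ge-1$.
  Otherwise let $w$ be the largest power of~2 not exceeding $\max(1,1/\kappa)$,
  so that $1/2\le w\kappa\le C$.
  The event $\tau<w$ contributes at most $C$, again by \eqref{eq:window}.

  Consider the event $iw\le\tau<(i+1)w$, where $i\ge1$.
  On it $\tau[j]=iw$, where $j\le1+\log_2i$ is the number of binary digits of $i$.
  Hence
  \[
    e^{-2V^*_\tau}\le e^{2j}e^{-2V_{iw}}\le Ci^3e^{-2V_{iw}}.
  \]
  Apply \eqref{eq:window} to $\tau$ truncated to the interval $[iw,(i+1)w]$,
  and then apply \eqref{eq:fixed}.
  The contribution of this event is at most
  \[
    Ci^3\,\E^\theta\bigl(W_{iw}e^{-2V_{iw}}\bigr)
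    \le
    Ci^3(iw\kappa)^{-5}
    \le
    Ci^{-2}.
  \]
  These bounds are summable and do not depend on $\theta$.

  \emph{Regret.}
  Since $f_\mu=0$, both functionals and both functions \eqref{eq:influence}
  vanish at $\theta=\mu$.
  Lemma~\ref{lem:empirical}, applied under $Q_\mu$, gives $\E_QV_n^3\le C$ for all $n$.
  Hence
  \[
    \E_Q(V_n^*)^+
    \le
    \sum_{j\ge1}\E_Q\bigl(V_{n[j]}-j\bigr)^+
    \le
    \sum_{j\ge1}\frac{\E_QV_{n[j]}^3}{j^2}
    \le C,
  \]
  and so $\E_Q\log^+(W_n/E_n)\le C$.
  For the last statement of the theorem, add the inequality
  $\E_Q\log^+(M_n/W_n)\le\E_Q(M_n/W_n)=\E^\mu M_n\le1$.
\end{proof}

\begin{remark}
  Averages of e-processes in the natural filtration are e-processes.
  So for countably many alternatives, with bounds $L_i$ and prior weights $\alpha_i$,
  one e-process has regret at most $C(L_i)+\log(1/\alpha_i)$ against the $i$th of them.
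\end{remark}

\section{Illustration: switching between two regimes}
\label{sec:illustration}

Let $\XX:=\{-1,1\}$, let $\pi$ be uniform,
and let $k(x,x'):=1+\beta xx'$ with $|\beta|<1$.
The regime changes with probability $(1-\beta)/2$ at each step.
The two regimes emit observations from arbitrary distributions $\mu_+$ and $\mu_-$ on $\ZZ$.
The mean of $\lambda_z$ is the score
\[
  y(z):=\frac{\dd(\mu_+-\mu_-)}{\dd(\mu_++\mu_-)}(z)\in[-1,1],
\]
and $W_n$ is computed from the scores by the usual forward recursion.

If $\beta\ge0$, the regimes are persistent and $k$ is positive semidefinite.
We can take $L=1/(1-\beta)$,
and in \eqref{eq:explicit} it suffices to consider $g(x)=\cos t+\sqrt\beta\,x\sin t$.
The test becomes
\[
  E^+_n
  =
  \frac{(1-\beta)\,W_n}
  {\max_t\prod_{i=1}^n\bigl(\cos^2t+\beta\sin^2t+\sqrt\beta\,y(z_i)\sin2t\bigr)}.
\]
A maximization over one angle thus gives a test
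that is valid under every exchangeable distribution and every stopping rule.
On all data it is within a factor, depending only on $\beta$, of the batch benchmark.

Now let $\beta<0$ and suppose the states are observed directly.
For $\theta=\delta_1$ the scaling equations give $l(x)=r(x)=k(x,1)/\sqrt{k(1,1)}$,
and \eqref{eq:limit} becomes
\[
  S_n^{\delta_1}
  =
  \frac{k(1,1)}{k(z_1,1)}
  \left(\frac{1+\beta}{1-\beta}\right)^{2n_{--}}
  \le1,
\]
where $n_{--}$ is the number of $i<n$ with $z_i=z_{i+1}=-1$.
So the limit test $S_n$ never finds any evidence, whatever the data.
The test of Theorem~\ref{thm:regret} still has bounded regret,
and its expected logarithm under $Q$ grows linearly.

\section{Conclusion}
\label{sec:conclusion}

For hidden Markov alternatives satisfying \eqref{eq:L},
backward averaging of the batch benchmark always has a limit,
and positivity decides whether the limit test keeps up with that benchmark.
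Against each of these alternatives,
the advantage of forgetting in expected log evidence is bounded.
The following questions remain open.
\begin{itemize}
\item
  Can \eqref{eq:L} be replaced by a moment or mixing condition?
  As it stands, it excludes, e.g., directly observed Gaussian autoregressions.
  Non-stationary alternatives, such as a single changepoint, are not covered either.
\item
  The normalizing constant in \eqref{eq:explicit} is explicit,
  but I have not computed the constant $c$ in Theorem~\ref{thm:regret}.
  Practical use of that theorem would need a good value.
\item
  When positivity fails, what is the least worst-case regret
  over the family $(Q_\theta\mid\theta\in\Theta)$?
  The Gaussian result of \citet{Corenflos:2026} suggests the order $\log\log n$.
\item
  Which of the results extend to other nonparametric online compression models?
\end{itemize}

\begin{thebibliography}{99}

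\bibitem[Barvinok(2013)]{Barvinok:2013}
A.~Barvinok.
Partition functions for dense instances of combinatorial enumeration problems.
arXiv:1305.2533, 2013.

\bibitem[Birkhoff(1957)]{Birkhoff:1957}
G.~Birkhoff.
Extensions of Jentzsch's theorem.
\emph{Transactions of the American Mathematical Society}, 85:219--227, 1957.

\bibitem[Burkholder(1973)]{Burkholder:1973}
D.~L. Burkholder.
Distribution function inequalities for martingales.
\emph{Annals of Probability}, 1:19--42, 1973.

\bibitem[Carlier and Laborde(2020)]{Carlier:2020}
G.~Carlier and M.~Laborde.
A differential approach to the multi-marginal Schr\"odinger system.
\emph{SIAM Journal on Mathematical Analysis}, 52:709--717, 2020.

\bibitem[Choe and Ramdas(2026)]{Choe:2026}
Y.~J. Choe and A.~Ramdas.
Combining evidence across filtrations.
\emph{Journal of the Royal Statistical Society B}, 88:1492--1514, 2026.

\bibitem[Corenflos(2026)]{Corenflos:2026}
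A.~Corenflos.
An iterated-logarithm price of anytime validity for log-optimal e-processes.
arXiv:2611.11874, 2026.

\bibitem[Csisz\'ar et~al.(1987)]{Csiszar:1987}
I.~Csisz\'ar, T.~M. Cover, and B.-S. Choi.
Conditional limit theorems under Markov conditioning.
\emph{IEEE Transactions on Information Theory}, 33:788--801, 1987.

\bibitem[Divoux and Wang(2026)]{Divoux:2026}
A.~Divoux and S.~Wang.
The maximum number of Hamiltonian cycles in tournaments.
arXiv:2610.23755, 2026.

\bibitem[Feydy et~al.(2019)]{Feydy:2019}
J.~Feydy, T.~S\'ejourn\'e, F.-X. Vialard, S.~Amari, A.~Trouv\'e, and G.~Peyr\'e.
Interpolating between optimal transport and MMD using Sinkhorn divergences.
\emph{Proceedings of Machine Learning Research}, 89:2681--2690, 2019.

\bibitem[Flenghi and Jourdain(2022)]{Flenghi:2022}
R.~Flenghi and B.~Jourdain.
Central limit theorem over non-linear functionals of empirical measures: beyond the iid setting.
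arXiv preprint, 2022.

\bibitem[Good and Gaskins(1971)]{Good:1971}
I.~J. Good and R.~A. Gaskins.
Nonparametric roughness penalties for probability densities.
\emph{Biometrika}, 58:255--277, 1971.

\bibitem[Han and Niles-Weed(2024)]{Han:2024}
Y.~Han and J.~Niles-Weed.
Approximate independence of permutation mixtures.
arXiv:2408.09341, 2024.

\bibitem[Hao and Gr\"unwald(2026)]{Hao:2026}
Y.~Hao and P.~Gr\"unwald.
E-values for exponential families: the general case.
\emph{Bernoulli}, 32:3113--3142, 2026.

\bibitem[Harchaoui et~al.(2024)]{Harchaoui:2024}
Z.~Harchaoui, L.~Liu, and S.~Pal.
Asymptotics of discrete Schr\"odinger bridges via chaos decomposition.
\emph{Bernoulli}, 30:1945--1970, 2024.

\bibitem[Jourdain and Tse(2021)]{Jourdain:2021}
B.~Jourdain and A.~Tse.
Central limit theorem over non-linear functionals of empirical measures
with applications to the mean-field fluctuation of interacting diffusions.
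\emph{Electronic Journal of Probability}, 26, 2021.

\bibitem[McCullagh(2014)]{McCullagh:2014}
P.~McCullagh.
An asymptotic approximation for the permanent of a doubly stochastic matrix.
\emph{Journal of Statistical Computation and Simulation}, 84:404--414, 2014.

\bibitem[Meyn and Tweedie(2009)]{Meyn:2009}
S.~Meyn and R.~L. Tweedie.
\emph{Markov Chains and Stochastic Stability}.
Cambridge University Press, second edition, 2009.

\bibitem[Ramdas et~al.(2020)]{Ramdas:2020}
A.~Ramdas, J.~Ruf, M.~Larsson, and W.~M. Koolen.
Admissible anytime-valid sequential inference must rely on nonnegative martingales.
arXiv:2009.03167, 2020.

\bibitem[Ramdas et~al.(2022)]{Ramdas:2022}
A.~Ramdas, J.~Ruf, M.~Larsson, and W.~M. Koolen.
Testing exchangeability: fork-convexity, supermartingales and e-processes.
\emph{International Journal of Approximate Reasoning}, 141:83--109, 2022.

\bibitem[Saha and Ramdas(2024)]{Saha:2024}
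A.~Saha and A.~Ramdas.
Testing exchangeability by pairwise betting.
In \emph{Proceedings of AISTATS}, 2024. arXiv:2310.14293.

\bibitem[Sinkhorn(1964)]{Sinkhorn:1964}
R.~Sinkhorn.
A relationship between arbitrary positive matrices and doubly stochastic matrices.
\emph{Annals of Mathematical Statistics}, 35:876--879, 1964.

\bibitem[Vovk(2021)]{Vovk:2021}
V.~Vovk.
Testing randomness online.
\emph{Statistical Science}, 36:595--611, 2021.

\bibitem[Vovk(2023)]{Vovk:2023}
V.~Vovk.
Testing exchangeability in the batch mode with e-values and Markov alternatives.
arXiv:2305.05284, 2023.

\bibitem[Vovk(2024)]{Vovk:2024}
V.~Vovk.
The power of forgetting in statistical hypothesis testing.
arXiv:2402.06920, 2024.
Conference version: \emph{Proceedings of Machine Learning Research}, 204:347--366, 2023.

\bibitem[Vovk et~al.(2022)]{VGS:2022}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}.
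Springer, second edition, 2022.

\bibitem[Wasserman et~al.(2020)]{Wasserman:2020}
L.~Wasserman, A.~Ramdas, and S.~Balakrishnan.
Universal inference.
\emph{Proceedings of the National Academy of Sciences}, 117:16880--16890, 2020.

\end{thebibliography}

\end{document}
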